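# Observational Learning with Finite Memory by Purely Altruistic Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents choose in sequence between two actions. Each sees the decisions of her last $K$ predecessors and an informative private signal, with bounded likelihood ratios, about a binary state. Drakopoulos proved that no equilibrium learns in probability if every agent maximizes the discounted number of correct decisions, her own included. He stated that the same holds when the sum starts $l\ge1$ agents later, and he asked for a natural payoff under which some equilibrium learns.

We show that the delayed payoff itself answers this question. For all $K>l\ge1$, every discount factor in $(0,1)$ and every such signal structure, we construct a Perfect Bayesian Equilibrium in which agent $n$ errs with probability at most $\exp(-\gamma_1\sqrt{\log n})$ for all large $n$. The equilibrium is randomized, and it can be made pure when signals are atomless.

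This rate is optimal up to the constant. For all $K,l\ge1$, every equilibrium has error probability above $\exp(-\gamma_2\sqrt{\log n})$ for infinitely many $n$.

## 1 Introduction

### 1.1 Problem motivation

Consider a reviewer who has already bought a product and who reads the latest few reviews before posting her own. She gains nothing from her own verdict being right, but she wants those who come after her to be right. Can a population of such agents discover the truth from weak signals?

The thesis [1] and its journal version [2] suggest that it cannot. With bounded likelihood ratios, a designer can achieve learning in probability exactly when $K\ge2$. Forward looking agents never achieve it in equilibrium, whatever their discount factor [1, Theorem 4].

Section 5.4 of [1] considers whether this failure comes from the weight an agent puts on her own decision. It answers no, asserting that the proof survives when the payoff of agent $n$ starts at agent $n+l$. It then poses the open problem of finding a natural payoff that admits a learning equilibrium.

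### 1.2 Contributions

Assume informative signals with bounded likelihood ratios, and fix any discount factor $\delta\in(0,1)$.

(i) For $K>l\ge1$, the delayed payoff admits an equilibrium whose error probability is eventually at most $\exp(-\gamma_1\sqrt{\log n})$ (Theorem 1). It is pure for atomless signals and randomized in general. This refutes the assertion in [1] and answers the open problem. For agents who care about all their successors but not about themselves ($l=1$), a learning equilibrium exists if and only if $K\ge2$.

(ii) For all $K,l\ge1$, no equilibrium has an error probability that is eventually at most $\exp(-\gamma_2\sqrt{\log n})$ (Theorem 2). Thus the construction is optimal up to the constant in the exponent, and no fixed larger window improves the order of the exponent.

### 1.3 Related literature

**Statistics/engineering literature.** Cover [3] and Koplowitz [4] learn with finite memory by testing for long runs of favorable signals. In [1, 2], such tests are started rarely and encoded in alternating decisions, and we borrow that encoding. The first stage of our construction uses the two-state scheme of Hellman and Cover [5]. When the whole history is observed and some agents are programmed to follow their signals, the optimal error is of order $1/n$ [6]. None of these schemes requires the experimenting agents to play best responses.

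**Economics literature.** When the whole history is observed, incorrect herds arise with myopic agents [7] and also with altruistic ones [8]. Ali and Kartik [9] exhibit a herding equilibrium for a broad class of collective preferences. The closest result to ours is the impossibility theorem of [1, 2].

Choosing later play so as to make earlier players indifferent, whatever they believe, is the method of belief-free equilibria in repeated games [10, 11]. Bhaskar [12] uses indifference in a similar way for overlapping generations with bounded memory. Here not everyone can be indifferent, because someone must overturn the consensus. That agent has to be given the right belief.

### 1.4 Organization

Section 2 describes the model. Section 3 constructs the equilibrium, Section 4 proves the lower bound, and Section 5 concludes.

## 2 The model

### 2.1 Formulation

The state $\theta\in\{0,1\}$ is uniformly distributed, and $\mathbb P^\theta,\mathbb E^\theta$ denote conditioning on it. Given $\theta$, the signals $s_n\in S$ are independent with law $F_\theta$. Throughout, $F_0\ne F_1$ are mutually absolutely continuous and $\lambda=dF_1/dF_0$ satisfies $1/M\le\lambda\le M$. Let $\lambda_-<1<\lambda_+$ be the essential infimum and supremum of $\lambda$.

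Agent $n$ sees $s_n$ and the *window* $v_n=(x_{n-K},\dots,x_{n-1})$, where $x_j=0$ for $j\le0$. She then chooses $x_n\in\{0,1\}$. A *rule* is a measurable map $\varphi:S\to[0,1]$ giving the probability of choosing 1. A strategy assigns a rule to every window, and randomization is private.

Given $\theta$, the windows form a Markov chain. Conditional on $v_n$, the probabilities in the two states of any event determined by the next $j$ decisions differ by a factor of at most $M^j$. A profile *learns in probability* if $\mathbb P(x_n\ne\theta)\to0$.

### 2.2 Payoffs and equilibria

Fix $\delta\in(0,1)$ and a delay $l\ge1$. The payoff of agent $n$ is
$$u_n=\sum_{j\ge0}\delta^j\,\mathbf 1\{x_{n+l+j}=\theta\}.$$
The case $l=0$ would be the game of [1]. Put $Y_n=\sum_{j\ge0}\delta^jx_{n+j}$, and define the *impact* of agent $n$ at window $v$ by
$$\Delta^\theta=\mathbb E^\theta[Y_{n+l}\mid v_n=v,x_n=1]-\mathbb E^\theta[Y_{n+l}\mid v_n=v,x_n=0].$$
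These expectations are computed by running the successors' strategies, so they are defined at every window.

If $v$ has positive probability, its *social odds* are $o_n(v)=\mathbb P^1(v_n=v)/\mathbb P^0(v_n=v)$. An agent with social odds $o$ and signal $s$ weakly prefers 1 if and only if
$$o\,\lambda(s)\,\Delta^1\ge\Delta^0. \tag{1}$$
She is *neutral* if $\Delta^0=\Delta^1=0$, in which case every rule is optimal.

**Definition 1.** A *Perfect Bayesian Equilibrium* consists of a profile and an assignment of odds in $(0,\infty)$ to the windows of probability zero, such that every agent acts optimally at every window, for almost every signal.

### 2.3 Feasible probabilities

Call a pair $p=(p^0,p^1)$ *feasible* if some rule has $\int\varphi\,dF_\theta=p^\theta$ for both $\theta$. To "choose 1 with probabilities $p$" is to use such a rule. The *ratio* of $p$ is $p^1/p^0$.

**Lemma 1.**

(i) For $0<p<1$, the pair $(p,p)$ lies in the interior of the feasible set.

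(ii) There is $\rho_0>1$ such that every pair with $0<p^0\le1/2$ and ratio in $[1/\rho_0,\rho_0]$ is feasible.

(iii) For $0<r<1$ there is a *top rule of size $r$*. It equals 1 where $\lambda>\tau_r$ and 0 where $\lambda<\tau_r$, and its pair $(r^0,r^1)$ satisfies $r^0=r$ and $\tau_r\le r^1/r\le\lambda_+$. Moreover, $\tau_r\to\lambda_+$ as $r\to0$. Symmetrically, there are *bottom rules*, whose ratios tend to $\lambda_-$.

*Proof.* The feasible set is convex and symmetric about $(1/2,1/2)$. It contains $(0,0)$, $(1,1)$ and a point off the diagonal, which gives (i). Scaling a neighborhood of $(1/2,1/2)$ toward the origin gives (ii). For (iii), let $\tau_r$ be an upper $r$-quantile of $\lambda$ under $F_0$, and randomize on $\{\lambda=\tau_r\}$. ∎

## 3 Equilibrium learning when $K>l$

This section proves the following theorem.

**Theorem 1.** Let $K>l\ge1$ and $\delta\in(0,1)$. For every signal structure as in Section 2.1, there exist $\gamma_1>0$ and a Perfect Bayesian Equilibrium such that
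$$\mathbb P(x_n\ne\theta)\le\exp\big(-\gamma_1\sqrt{\log n}\big)\quad\text{for all large }n.$$
If $F_0$ is atomless, the equilibrium can be taken in pure strategies.

### 3.1 The idea

Divide the agents into *rounds* of $K$ consecutive agents. The first agent of round $j$ is its *tester*, with decision $t_j$. The agent $l$ places later is its *compensator*, with decision $c_j$. The next tester comes $h=K-l\ge1$ places after the compensator.

The remaining agents are *fillers*. No strategy will depend on a filler's decision, so fillers are always neutral.

When the consensus is 0, a test is a string of testers who choose 1. A tester who trusts the consensus would like to end the test, since continuing it causes later errors. We therefore have the compensator make errors of the same discounted size whenever no test is running. This makes the testers neutral. When a test has survived long enough, one agent becomes willing to reverse the consensus.

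The scheme needs a consensus that already outweighs any single signal. A finite opening produces one.

### 3.2 The opening

In the opening, $t_1=0$ and the fillers choose 0, except in the last round. A *move* specifies the strategies of compensator $j$ and tester $j+1$. We track $\alpha=\mathbb P^1(t_j=0)$ and $\beta=\mathbb P^0(t_j=1)$.

**Free move.** Given rules $\varphi_0,\varphi_1$, tester $j+1$ uses $\varphi_{t_j}$ and compensator $j$ uses $\delta^h(1-\varphi_{t_j})$. The case $\varphi_y\equiv y$ is a *copy move*.

**Assisted move.** This move always follows a copy move. Take a small $r$ and a feasible pair $p$ with ratio $(1-\beta)/(\alpha\tau_r)$.

- If $t_j=0$, the compensator chooses **0** with the probability given by the top rule of size $r$.
- If $t_j=1$, she chooses 1 with probabilities $1-r^\theta-\delta^h(1-r^\theta p^\theta)$. This pair is feasible for small $r$ by Lemma 1(i).
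- Tester $j+1$ chooses 1 with probabilities $p$ if $(t_j,c_j)=(0,0)$. Otherwise she copies $t_j$.

Define
$$\alpha_*=\frac{1-\lambda_-}{\lambda_+-\lambda_-},\qquad \beta_*=\frac{\lambda_-(\lambda_+-1)}{\lambda_+-\lambda_-}.$$
Then $\alpha_*/(1-\beta_*)=1/\lambda_+$ and $(1-\alpha_*)/\beta_*=1/\lambda_-$.

**Lemma 2.** Finitely many moves lead to a point $(\alpha_1,\beta_1)$ with $0<\alpha_1<\alpha_*$ and $0<\beta_1<\beta_*$.

*Proof.* First repeat the free move in which $\varphi_0$ is a top rule of size $\beta_*r$ and $1-\varphi_1$ is a bottom rule of size $(1-\beta_*)r$. The stationary value of $\beta$ is $\beta_*$. As $r\to0$, the stationary value of $\alpha$ tends to
$$\frac{(1-\beta_*)\lambda_-}{\beta_*\lambda_++(1-\beta_*)\lambda_-}=\alpha_*.$$
So we can get arbitrarily close to $(\alpha_*,\beta_*)$.

Near this point, and for small $r$, the ratio required by an assisted move is close to 1. Hence any $p^0\in(0,1/2]$ is allowed. The move raises $\beta$ by $(1-\beta)rp^0$. It lowers $\alpha$ by this amount times $r^1/(r\tau_r)$, a factor that tends to 1 as $r\to0$. For a small fixed $\mu>0$, we can therefore get arbitrarily close to $(\alpha_*-\mu,\beta_*+\mu)$.

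Finally, repeat $\lceil u/r\rceil$ times the free move in which $\varphi_0\equiv0$ and $1-\varphi_1$ is a bottom rule of size $r$. In the limit $r\to0$, this multiplies $\beta$ by $\exp(-u)$ and $1-\alpha$ by $\exp(-\lambda_-u)$. For $u=\log(1+\mu/\beta_*)$, the limit point has $\beta=\beta_*$ and
$$1-\alpha=\frac{1-\alpha_*+\mu}{(1+\mu/\beta_*)^{\lambda_-}}>\frac{1-\alpha_*+\mu}{1+\lambda_-\mu/\beta_*}=1-\alpha_*.$$
A slightly larger $u$ gives both $\alpha<\alpha_*$ and $\beta<\beta_*$. These strict inequalities survive sufficiently close approximation in all three stages. ∎

Fix $i_0\ge1$ with $\delta^h+\delta^{i_0K}/(1-\delta)<1$. The opening consists of:

1. the moves of Lemma 2;
2. one *junction move*;
3. $i_0$ copy moves;
4. the rest of the last round, in which everyone repeats the tester's decision.

In the junction move, tester $j+1$ copies $t_j$. Let $I^\theta$ be her impact, which is determined by the strategies of later agents, and put $\xi^\theta=\delta^h+\delta^KI^\theta$. Compensator $j$ chooses 1 with probabilities $(1+\xi^\theta)/2$ if $t_j=0$, and $(1-\xi^\theta)/2$ if $t_j=1$. Feasibility is checked in Lemma 6.

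### 3.3 The blocks

After the opening, rounds are grouped into blocks $m=1,2,\dots$. The *consensus* at the start of a block is the decision of the preceding compensator. Put
$$\alpha_m=\mathbb P^1(\text{consensus }0),\qquad\beta_m=\mathbb P^0(\text{consensus }1),\qquad e_m=\alpha_m+\beta_m.$$

Block $m$ is an *up-block* if $\alpha_m/\alpha_1\ge\beta_m/\beta_1$, and a *down-block* otherwise. A down-block is obtained by exchanging the labels 0 and 1 of both states and decisions. We therefore describe and analyze only up-blocks, and we usually drop the index $m$.

An up-block has rounds $i=1,\dots,k+1+Q$, and $c_0$ denotes the consensus. Fillers before the compensator choose $t_i$, and fillers after her choose $t_ic_i$. The other agents act as follows.

| Agent | Observation | Probability of choosing 1 |
|---|---|---|
| Tester, $i=1$ or $i\ge k+2$ | $c_{i-1}=1$ | $1$ |
| | $c_{i-1}=0$ | $b_1$ if $i=1$; $z$ if $i=k+2$; otherwise $0$ |
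| Tester, $2\le i\le k+1$ | $(t_{i-1},c_{i-1})=(1,1)$ | $1$ |
| | $(t_{i-1},c_{i-1})=(1,0)$ | $b_i$ |
| | $t_{i-1}=0$ | $0$ |
| Compensator | $(c_{i-1},t_i)=(1,1)$ | $1$ |
| | $(c_{i-1},t_i)=(0,1)$ | top rule of size $r$ if $i=k$; otherwise $0$ |
| | $t_i=0$ | $a_i$ if $i\le k$; otherwise $0$ |

Here $a_i,b_i,z$ are pairs. The compensator of round $k$ who observes $(0,1)$ is the *pivot*. On the path of play, the consensus changes exactly when the pivot chooses 1.

**Constants.** By Lemma 2, we can fix $\rho\in(1,\sqrt{\rho_0}\,]$ such that $(\alpha_1,\beta_1)$ satisfies
$$\frac{\alpha}{1-\beta}<\frac{\rho^{-4}}{\lambda_+},\qquad \frac{1-\alpha}{\beta}>\frac{\rho^4}{\lambda_-}. \tag{2}$$
We then choose $Q\ge2$ large, and finally $\kappa>0$ small. In this section, $O(\cdot)$ and $o(1)$ refer to $\kappa\to0$ and are uniform over blocks. Put
$$\omega=\sum_{j=0}^{l-1}\delta^j,\qquad \omega'=\sum_{j=\max(h,l)}^{K-1}\delta^{j-l}.$$

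**Parameters of a block.** Set
$$\eta=\kappa e_m,\quad b=\kappa^2e_m,\quad r=\kappa^3e_m,\quad g=(\eta,\rho\eta),\quad \bar b=(b,b/\rho),$$
$$D^\theta=\frac1{1-\delta}-\omega'\bar b^\theta-\delta^{2h}g^\theta,\qquad R=\frac{D^0}{D^1},\qquad o_*=\frac R{\tau_r}.$$
We will see that $D^\theta$ is the pivot's impact and $o_*$ is her social odds. Since $b=\kappa\eta$, for small $\kappa$ we have
$$R-1\ge\tfrac12(1-\delta)\delta^{2h}(\rho-1)\eta,\qquad o_*=\frac{1+o(1)}{\lambda_+}. \tag{3}$$

Let $o_0=\alpha_m/(1-\beta_m)$. Lemma 3 below shows inductively that (2) holds in every block, so $o_*/o_0\ge\rho^4$. Define
$$k=\lceil\log_\rho(o_*/o_0)\rceil,\qquad q=(o_*/o_0)^{1/k}\in[\sqrt\rho,\rho],$$
and set $b_1=\dots=b_k=(b,qb)$ and $b_{k+1}=\bar b$. The compensators use
$$a_i^\theta=\delta^h\omega b_{i+1}^\theta\quad(i<k),\qquad a_k^\theta=\delta^h\omega\bar b^\theta+r^\theta A^\theta, \tag{4}$$
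where $A^\theta=(1-\delta)^{-1}-\delta^h\omega\bar b^\theta-\delta^{h+K}g^\theta$.

Finally, put
$$d^\theta=\omega b_1^\theta+\delta^l\sum_{i=1}^k\delta^{(i-1)K}a_i^\theta+\delta^{(k+1)K}g^\theta. \tag{5}$$
Let $d_+^\theta$ be the same quantity for the next block, indexed by the original state labels. Define $z$ by
$$g^\theta=\omega z^\theta+\delta^{QK}d_+^\theta. \tag{6}$$
There is no circularity, because $(\alpha_m,\beta_m)$ evolves independently of the pairs $a_i$ and $z$.

### 3.4 Proof

We first show that the profile learns at the stated rate.

**Lemma 3.** For suitable $Q$ and all small $\kappa$, condition (2) holds in every block, all the pairs used in the blocks are feasible, and the error bound of Theorem 1 holds.

*Proof.* Under $\theta=0$, an up-block changes the consensus with probability $f=(1-\beta_m)b^kr\le\kappa$. Under $\theta=1$, it does so with probability
$$\alpha_m(qb)^kr^1=f\,o_*\,r^1/r\ge Rf.$$
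Hence
$$e_{m+1}\le e_m-(R-1)f. \tag{7}$$
In particular $e_m\le e_1$, which forces $\beta_m\le\beta_1$ at the start of an up-block. By induction and symmetry, $\alpha_m\le\alpha_1+\kappa$ and $\beta_m\le\beta_1+\kappa$ for all $m$. Thus (2) persists.

All the pairs have entries $O(\eta)$. Since $r^\theta=O(\kappa b)$, the ratios of $a_i$ and $b_i$ lie in $[\rho^{-2},\rho^2]$. Also $0\le d_+^\theta=O(\eta)$, with a constant independent of $Q$. Choose $Q$ so that $\delta^{QK}d_+^\theta\le(1-1/\rho)\eta$. Then $\omega z^0\in[\eta/\rho,\eta]$ and $\omega z^1\in[\eta,\rho\eta]$, so the ratio of $z$ lies in $[1,\rho^2]$. Lemma 1(ii) gives feasibility.

Now fix $\kappa$, and write $L_m=\log(2/e_m)$. In an up-block, $\alpha_m\ge e_m\alpha_1/e_1$. Hence $k$ and the length of the block are at most a constant times $L_m$. By (3) and (7),
$$e_m-e_{m+1}\ge\exp(-B_1L_m^2)$$
for a constant $B_1$. Since $L_m$ is nondecreasing and $e_1<1$, it follows that $m\le\exp(B_1L_m^2)$. Every agent $n$ of block $m$ therefore satisfies $n\le\exp(B_2L_m^2)$ for a constant $B_2$. Equivalently,
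$$e_m\le2\exp\big(-\sqrt{\log n/B_2}\big).$$

An agent departs from the block's initial consensus only if tester 1 or tester $k+2$ does so, or if she is a compensator using $a_i$. These events have probability $O(\eta)$. Her error probability is thus at most a constant times $e_m$. ∎

The next lemma shows that the compensation is exact.

**Lemma 4.** In an up-block, testers who observe $c_{i-1}=0$ are neutral. So are compensators of rounds $i\le k$ who observe $t_i=0$. The pivot's impact is $D^\theta$.

*Proof.* No later decision depends on the decision of such a compensator, so she is neutral.

Let $n$ be the first agent of round 1 or of round $k+2$. Play from $n$ onward depends on the past only through the preceding compensator's decision $c$. Define the *deficit* of that round as
$$\frac1{1-\delta}-\big(\mathbb E^\theta[Y_n\mid c=1]-\mathbb E^\theta[Y_n\mid c=0]\big).$$
This quantity is unchanged when the decision labels are exchanged. We fix $\theta$ and omit it. Suppose for now that the deficit of round $k+2$ is $g$.

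If the pivot chooses 1, everyone through round $k+1$ chooses 1. If she chooses 0, the only possible ones in that stretch come from tester $k+1$ and the $l-1$ fillers after her, and they occur with probability $\bar b$. Round $k+2$ starts $h+K=l+2h$ places after the pivot. Her impact is therefore
$$\frac{1-\delta^{2h}}{1-\delta}-\omega'\bar b+\delta^{2h}\Big(\frac1{1-\delta}-g\Big)=D.$$
The same difference, counted from her own position, equals $A$.

Let $V_i(x)$ be the expectation of $Y$ at compensator $i$, given $c_{i-1}=0$ and $t_i=x$. The impact of tester $i$ is $V_i(1)-V_i(0)$.

For $i\ge k+1$ this impact vanishes. Both choices lead to zeros from the compensator to the end of the round, and the next round ignores $t_i$.

For $i\le k$, suppose inductively that $V_{i+1}(1)=V_{i+1}(0)=V$. Play after $t_{i+1}=0$ does not depend on $c_i$, so
$$V_i(0)=a_i+\delta^KV,\qquad V_i(1)=\delta^h\omega b_{i+1}+\delta^KV+\mathbf 1\{i=k\}\,r^\theta A.$$
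These are equal by (4).

Expanding $V_1(0)$ now shows that the deficit of round 1 is the number $d$ in (5). The deficit of round $k+2$ of the *preceding* block is then $\omega z+\delta^{QK}d$, with that block's $z$. By (6), this equals that block's $g$.

It remains to remove the supposition. Let $\tilde g_m$ be the true deficit of round $k+2$ of block $m$. Conditioning on the decision $c$ that precedes the corresponding round of block $m+1$ gives $\tilde g_m=\Phi_m(\tilde g_{m+1})$. Here $\Phi_m$ is an affine map, determined by the profile, whose slope has absolute value at most $\delta$.

The computation above applies to any terminal values with the supposed deficit, so it shows that $g_m=\Phi_m(g_{m+1})$. Thus $|\tilde g_m-g_m|\le\delta|\tilde g_{m+1}-g_{m+1}|$. Both sequences are bounded, so they coincide. ∎

The remaining agents do affect the consensus, so we must examine their beliefs.

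**Lemma 5.** For small $\kappa$ and suitable odds at windows of probability zero, every agent in every block acts optimally.

*Proof.* The pivot's social odds are $o_0q^k=o_*$, and we assign the same odds to her windows of probability zero. By (1) and Lemma 4, she prefers 1 exactly when $\lambda(s)\ge R/o_*=\tau_r$. Her top rule is therefore optimal.

Call the remaining cases *decisive*. They are:

- testers with $c_{i-1}=1$;
- compensators with $t_i=1$, other than the pivot;
- compensators of rounds $i\ge k+1$ with $t_i=0$.

Each is prescribed a decision that does not depend on her signal.

Consider the *frozen* profile, in which $a_i$, $b_i$, $z$ and the pivot's rule are replaced by zero in every block. There, a decisive agent's choice is repeated by everyone from the next round on, and choosing 1 lowers no decision in her own round. Her frozen impact is therefore at least $\delta^K$ and is the same in both states.

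At any window, an agent departs from the frozen profile with probability $O(\kappa)$. Coupling the two profiles and using $\sum_j(j+l+1)\delta^j<\infty$, we see that true and frozen impacts differ by $O(\kappa)$. Hence decisive agents have $\Delta^\theta>0$ and $\Delta^0/\Delta^1=1+O(\kappa)$. By (1), it suffices to show that
$$o\le\frac{\rho^{-1/4}}{\lambda_+}\ \text{ when 0 is prescribed},\qquad o\ge\frac{\rho^{1/4}}{\lambda_-}\ \text{ when 1 is prescribed}. \tag{8}$$
We assign such odds to windows of probability zero.

On the path of play, all decisions in the round preceding a block are equal. A tester's window is then determined by $(t_{i-1},c_{i-1})$. A compensator's window is determined by $(c_{i-1},t_i)$, since $t_{i-1}c_{i-1}=c_{i-1}t_i$ on the path. There are three cases.

(a) *The pair is $(1,1)$, and 1 is prescribed.* The window consists of ones, whether the consensus is old or has just been set by the pivot. Its odds are $(1-\alpha_m)/\beta_m$ or $(1-\alpha_{m+1})/\beta_{m+1}$, and (2) applies.

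(b) *A compensator sees $(0,1)$.* If $i<k$, her odds are $o_0q^i\le o_*/\sqrt\rho$. If $i=k+1$, they are
$$\frac{o_*(1-r^1)}{\rho(1-r^0)}\le\frac{o_*}\rho.$$
If $i=k+2$, they are at most $\rho^2\alpha_{m+1}/(1-\beta_{m+1})$. In later rounds this window has probability zero. Now use (2) and (3).

(c) *The latest tester in the window chose 0.* Then the block began with consensus 0. Given that consensus, the pair $(0,0)$ has probability $1-O(\kappa)$. The pair in which the compensator chose 1 has probability $(1-O(\kappa))a_{i-1}^\theta$. The odds are at most $(1+O(\kappa))\rho^2o_0$, and (2) applies.

This proves (8). ∎

**Lemma 6.** For small $\kappa$, the junction move is feasible. With suitable odds at windows of probability zero, every agent of the opening acts optimally.

*Proof.* Let $j_0$ be the last round of the opening. The impact $I_j$ of tester $j$ does not depend on her window. In a given state, let $\chi_j$ and $\pi_j$ be the changes in the probabilities of $c_j=1$ and $t_{j+1}=1$ caused by changing $t_j$ from 0 to 1. For $j<j_0-1$,
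$$I_j=\chi_j+\delta^h\pi_j(1+\delta^lI_{j+1}). \tag{9}$$
Free and assisted moves both have $\chi_j=-\delta^h\pi_j$, so for them $I_j=\delta^K\pi_jI_{j+1}$.

Comparison with the frozen profile gives $I_{j_0}=(1-\delta)^{-1}+O(\kappa)$ and $I_{j_0-1}=-\delta^h+\delta^h(1-\delta)^{-1}+O(\kappa)$. Therefore
$$I_{j_0-i}=\frac{\delta^{(i-1)K+h+1}}{1-\delta}+O(\kappa),\qquad1\le i\le i_0.$$
By the choice of $i_0$, both $\xi^0$ and $\xi^1$ are within $O(\kappa)$ of one fixed number in $(0,1)$. The junction move is thus feasible by Lemma 1(i). Moreover, given $t_j$, its compensator's decision has likelihood ratio $1+O(\kappa)$.

The testers of rounds $j_0-i_0,\dots,j_0$ and the last compensator have positive impacts with ratio $1+O(\kappa)$. Up to a factor $1+O(\kappa)$, their odds are $\alpha_1/(1-\beta_1)$ when they are to copy a 0, and $(1-\alpha_1)/\beta_1$ when they are to copy a 1. We assign these odds off the path as well. By (1) and (2), copying is optimal.

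At the junction, $\chi_j=-\xi$ and $\pi_j=1$, so (9) gives $I_j=0$. By backward induction, all earlier testers are neutral too.

The other compensators are ignored by their successors, except in an assisted move with $t_j=0$. There $I_{j+1}=0$, so the compensator's impact is zero if $h<l$ and is $-\delta^{h-l}p^\theta$ otherwise. The preceding copy move makes $c_{j-1}$ uninformative given $t_j$. Her odds are therefore $\alpha/(1-\beta)$, which we also assign off the path. By (1) and the choice of $p^1/p^0$, choosing 0 is optimal when $\lambda(s)\ge\tau_r$, and choosing 1 is optimal when $\lambda(s)\le\tau_r$. This is her prescribed rule. ∎

*Proof of Theorem 1.* Lemmas 3–6 give the equilibrium and the rate.

Suppose that $F_0$, and hence $F_1$, is atomless. By [13], for every rule $\varphi$ there is a measurable set $H$ with $F_\theta(H)=\int\varphi\,dF_\theta$ for both $\theta$. Replace the rules of neutral agents by the indicators of such sets. In the top and bottom rules, replace the randomization by a subset of the tie set of the same mass. No transition probability changes, and all choices remain optimal. ∎

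When $K=1$, no profile learns, even with randomization [2, Theorem 2 and the remark after its proof]. We obtain the following.

**Corollary 1.** For $l=1$, a possibly randomized equilibrium that learns in probability exists if and only if $K\ge2$.

### 3.5 Discussion

Lemma 16 of [1] uses the agent's own payoff term to keep her threshold away from the extremes. Without that term, the threshold in [1, (5.13)] can take the form $0/0$, as it does for our neutral agents.

Any fixed positive weight on one's own decision restores the argument of [1]. Suppose that the payoff is $u_n+w\mathbf 1\{x_n=\theta\}$ with $w>0$, and that an equilibrium learns. At the all-zero window the odds tend to 0. Choosing 1 there loses at least $w-o(1)$ in state 0 as $n\to\infty$, and gains a bounded amount in state 1. This window therefore eventually becomes absorbing. It has positive probability in state 1, which is a contradiction.

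## 4 No equilibrium learns faster

**Theorem 2.** Let $K,l\ge1$ and $\delta\in(0,1)$. There is a constant $\gamma_2=\gamma_2(K,l,\delta,M)$ such that every equilibrium, pure or randomized, satisfies
$$\mathbb P(x_n\ne\theta)>\exp\big(-\gamma_2\sqrt{\log n}\big)\quad\text{for infinitely many }n.$$

The proof uses optimality only at windows of positive probability. At error level $\varepsilon$, a useful test must last for about $\log(1/\varepsilon)$ steps. Agents who trust the consensus will continue it only if it survives the next few steps with probability at most a power of $\varepsilon$. The difficulty is that an agent inside a test need not trust the consensus, since her window may also arise from other histories. We bound how often this happens.

Fix an equilibrium. Write $\mathbf 0$ and $\mathbf 1$ for the constant windows, and set
$$W_n(v)=\mathbb E^0[Y_{n+l-1}\mid v_n=v],\qquad G=K+l-1.$$

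**Lemma 7.** There is $B=B(K,l,\delta,M)$ such that, almost surely,
$$W_{n+1}(v_{n+1})\le\delta^{-1}W_n(v_n)+B\,o_n(v_n), \tag{10}$$
and, for both $\theta$ and every $v$,
$$\mathbb P^\theta(v_{n+G}\ne\mathbf 0\mid v_n=v)\le B\,W_n(v). \tag{11}$$

*Proof.* We have $W_n(v)\ge\delta\,\mathbb E^0[W_{n+1}(v_{n+1})\mid v_n=v]$. So one of the two choices of agent $n$ leads to $W_{n+1}\le W_n(v)/\delta$. She maximizes
$$o_n(v)\lambda(s)\,\mathbb E^1[Y_{n+l}\mid v_{n+1}]-W_{n+1}(v_{n+1}),$$
whose first term lies in $[0,Mo_n(v)/(1-\delta)]$. This gives (10).

The window $v_{n+G}$ consists of the first $K$ decisions counted in $Y_{n+l-1}$. So (11) holds with constant $\delta^{1-K}$ in state 0, and with constant $M^G\delta^{1-K}$ in state 1. ∎

For $\varepsilon>0$, let $J=J(\varepsilon)$ be the largest integer with $\max(M,1/\delta)^J\le\varepsilon^{-1/8}$. Define the event that a *long excursion* starts at $n$:
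$$\mathcal A_n=\{v_n=\mathbf 0,\ v_{n+1}\ne\mathbf 0,\dots,v_{n+J}\ne\mathbf 0\}.$$

**Lemma 8.** There are $\gamma,\varepsilon_0>0$, depending only on $K,l,\delta,M$, with the following property. Let $\varepsilon<\varepsilon_0$ and $N>J$. Suppose that $\mathbb P^0(v_n\ne\mathbf 0)\le\varepsilon$ and $\mathbb P^1(v_n\ne\mathbf 1)\le\varepsilon$ for all $n\ge N-J$. Then
$$\sum_{n=N}^{2N-1}\mathbb P^1(\mathcal A_n\mid v_n=\mathbf 0)\le\varepsilon^{1/4}+N\exp\big(-\gamma\log^2(1/\varepsilon)\big).$$

*Proof.* We take $\varepsilon$ small throughout. For $n\ge N-J$, the hypothesis gives
$$o_n(\mathbf 0)\le2\varepsilon,\qquad W_n(\mathbf 0)\le\frac{2\varepsilon}{1-\delta},\qquad\mathbb P^1(\mathcal A_n\mid v_n=\mathbf 0)\le2M^J\mathbb P^0(\mathcal A_n). \tag{12}$$

Call $(t,v)$ *doubtful* if $N\le t<2N+J$, the event $v_t=v$ has positive probability, $o_t(v)>\sqrt\varepsilon$, and $W_t(v)\le\varepsilon^{1/4}$. Put
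$$Z=\sum_{n=N}^{2N-1}\mathbb P^0(\mathcal A_n),\qquad U=\sum_{(t,v)\text{ doubtful}}\mathbb P^1(v_t=v).$$

*Step 1: bounding $Z$ in terms of $U$.* Follow a long excursion starting at $n\in[N,2N)$, and let $j\le J$. If the odds at times $n,\dots,n+j-1$ are all at most $\sqrt\varepsilon$, then (10) and (12) give
$$W_{n+j}(v_{n+j})\le\delta^{-J}\,\frac{2\varepsilon+B\sqrt\varepsilon}{1-\delta}\le\varepsilon^{1/4}.$$
So either the excursion meets a doubtful pair at a time in $(n,n+J)$, or $W\le\varepsilon^{1/4}$ at all times in $[n,n+J)$.

By (11), applied every $G$ steps, the second possibility has $\mathbb P^0$-probability at most $(B\varepsilon^{1/4})^{\lfloor J/G\rfloor}$. Different excursions occupy disjoint times, and a doubtful pair satisfies $\mathbb P^0(v_t=v)\le\mathbb P^1(v_t=v)/\sqrt\varepsilon$. Hence
$$Z\le N(B\varepsilon^{1/4})^{\lfloor J/G\rfloor}+U/\sqrt\varepsilon. \tag{13}$$

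*Step 2: bounding $U$ in terms of $Z$.* Let $(t,v)$ be doubtful. Let $\mathcal H_t$ be the event that the window equals $\mathbf 0$ at some time in $[t-J,t]$. Decomposing by the last such time and using (12), we obtain
$$\mathbb P^1(v_t=v,\mathcal H_t)\le2\varepsilon M^J\,\mathbb P^0(v_t=v)\le2\varepsilon^{3/8}\,\mathbb P^1(v_t=v)\le\tfrac12\mathbb P^1(v_t=v).$$
By (11), the chain started from $(t,v)$ is at $\mathbf 0$ at time $t+G$ with probability at least $1/2$. The Markov property then gives
$$\mathbb P^1(v_t=v)\le4\,\mathbb P^1(v_t=v,\ \mathcal H_t^c,\ v_{t+G}=\mathbf 0).$$

Let $T=2N+J+G$. Call a time $t'\in(N,T]$ an *arrival* if $v_{t'}=\mathbf 0$ and the preceding $J$ windows all differ from $\mathbf 0$. The last event above implies an arrival in $(t,t+G]$. Summing over doubtful pairs,
$$U\le4G\,\mathbb E^1[\text{number of arrivals}].$$

Assign to each arrival $t'$ the first $n\ge t'$ such that $v_n=\mathbf 0$ and either $\mathcal A_n$ occurs or $n\ge2N$. Such an $n\le T$ exists, because visits to $\mathbf 0$ recur within $J$ steps until a long excursion starts. The assignment is injective, because a long excursion starts between any two arrivals. By (12), $\mathbb P^1(\mathcal A_n)\le2\varepsilon M^J\mathbb P^0(\mathcal A_n)$. Therefore
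$$U\le4G\big(2\varepsilon M^JZ+(J+G+1)\varepsilon\big). \tag{14}$$

*Step 3: combining the bounds.* Substitute (14) into (13). The coefficient of $Z$ on the right is at most $8G\varepsilon^{3/8}\le1/2$. Thus
$$Z\le2N(B\varepsilon^{1/4})^{\lfloor J/G\rfloor}+8G(J+G+1)\sqrt\varepsilon.$$
By (12), the sum in the lemma is at most $2\varepsilon^{-1/8}Z$. Since $J$ is of order $\log(1/\varepsilon)$, the claim follows. ∎

*Proof of Theorem 2.* Take $\gamma_2=\sqrt{8/\gamma}$, and suppose that $\mathbb P(x_n\ne\theta)\le\exp(-\gamma_2\sqrt{\log n})$ for all large $n$. Put
$$N_i=2^i,\qquad\varepsilon_i=\exp\big(-\tfrac12\gamma_2\sqrt{\log N_i}\big),\qquad J_i=J(\varepsilon_i).$$
By a union bound over the window, the hypothesis of Lemma 8 holds with $(N_i,\varepsilon_i)$ for all large $i$.

For $N_i\le n<N_{i+1}$, define $\mathcal A_n$ using $J_i$. The sum in Lemma 8 is then at most $\varepsilon_i^{1/4}+1/N_i$, which is summable in $i$. Hence, for some large $i_1$,
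$$\sum_{n\ge N_{i_1}}\mathbb P^1(\mathcal A_n\mid v_n=\mathbf 0)\le\tfrac12.$$

The event $v_{N_{i_1}}=\mathbf 0$ has positive probability in state 0, and hence also in state 1. By the Markov property, with some $\mathbb P^1$-probability $\zeta>0$ this event occurs and no $\mathcal A_n$ with $n\ge N_{i_1}$ occurs.

In that case the window equals $\mathbf 0$ at some time in $[N_i,N_i+J_i]$, for every $i\ge i_1$. Thus $\zeta\le(J_i+1)\varepsilon_i$ for all such $i$. The right side tends to 0, which is a contradiction. ∎

## 5 Conclusions

### 5.1 Summary

The failure of equilibrium learning in [1] depends on each agent's stake in her own decision. When the payoff is delayed by $l\ge1$ agents and $K>l$, some equilibrium learns, however impatient the agents are. The best error bound that an equilibrium can eventually maintain is $\exp(-\Theta(\sqrt{\log n}))$.

This slow rate is caused by incentives. A designer could run the same blocks with $a_i=z=0$, $b_1=(e_m/2,\rho e_m/2)$ and $b_i=(1/2,\rho/2)$ for $i\ge2$, with a pivot who always chooses 1, and with $k$ minimal such that $o_0\rho^k\ge2$. Each block would then reduce $e_m$ by at least a constant times a fixed power of $e_m$. The counting in Lemma 3 would give polynomial decay.

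### 5.2 Research directions and open problems

Our construction requires $K>l$, and we have not determined which pairs with $2\le K\le l$ admit a learning equilibrium. The constants $\gamma_1$ and $\gamma_2$ do not match.

The equilibrium also relies on exact indifference. It would be interesting to know whether the smallest limiting equilibrium error tends to zero with the weight $w$ of Section 3.5, and at what rate.
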